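# The optimal cost per dimension of monotone schemes for state constrained games with finitely many controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to compute, with accuracy \(\varepsilon\), the level-set function of a two-player target problem under state constraints in \(\mathbb R^d\), when no controllability is assumed. The control sets are finite, the dynamics has \(s\) bounded derivatives, and the target and the obstacle are described by Lipschitz functions. The classical error estimate of order \(1/2\) leads to a cost \(\varepsilon^{-2d-2}\). We construct a monotone scheme of cost \(O(\varepsilon^{-\gamma d-\kappa})\), where \(\gamma=(2s+2)/(2s+1)\) and \(\kappa\) depends only on \(s\) and on the number of controls. Thus \(\gamma=4/3\) for Lipschitz dynamics.

We then prove that \(\gamma\) cannot be lowered. For \(d\ge7\) and five scalar inputs, every monotone scheme with bounded stencil size, on any mesh chosen independently of the obstacle, has worst-case cost at least \(\varepsilon^{-\gamma(d-6)+o(1)}\). No algorithm of any kind has an exponent below \(\gamma(d-6)\), unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. For general compact control sets and Lipschitz dynamics, deterministic algorithms need at least a constant times \(\varepsilon^{-(2d-1)}\) evaluations of the dynamics.

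**Key words.** capture basin, state constraints, two-player game, Hamilton–Jacobi–Isaacs equation, monotone scheme, error estimate, complexity

**AMS subject classifications.** 49N70, 49L25, 65M15, 65Y20, 68Q17, 93B03

## 1. Introduction

We ask how much work is needed to compute the capture basin of a target when the state must avoid an obstacle and a second player acts on the system. No controllability is assumed.

The state obeys
\[
\dot X(\theta)=f(X(\theta),\alpha(\theta),\beta(\theta)),\qquad X(0)=x\in\mathbb R^d, \tag{1.1}
\]
where the measurable controls \(\alpha\) and \(\beta\) take values in sets \(A\) and \(B\). The target is \(\{\vartheta_0\le0\}\) and the set of constraints is \(\{g\le0\}\). The first player uses a nonanticipative strategy \(\alpha=\mathbf a[\beta]\): if two controls \(\beta\) agree a.e. on an interval \([0,\theta]\), so do their images.

Bokanowski, Forcadel, and Zidani [8] describe this problem by the Lipschitz function
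\[
\vartheta(x,t):=\inf_{\mathbf a}\sup_\beta\ \max\Big(\vartheta_0(X(t)),\ \max_{\theta\in[0,t]}g(X(\theta))\Big). \tag{1.2}
\]
Let \(\mathrm{Cap}^c(t)\) be the set of points from which some strategy keeps the payoff in (1.2) at most \(c\) against every \(\beta\). The capture basin is \(\mathrm{Cap}^0(t)\), and
\[
\{\vartheta(\cdot,t)<c\}\subset \mathrm{Cap}^c(t)\subset\{\vartheta(\cdot,t)\le c\}. \tag{1.3}
\]
The function \(\vartheta\) is the unique viscosity solution of the obstacle problem
\[
\min\big(\partial_t\vartheta+H(x,\nabla\vartheta),\ \vartheta-g\big)=0,\qquad \vartheta(\cdot,0)=\max(\vartheta_0,g), \tag{1.4}
\]
with \(H(x,p)=\min_b\max_a(-f(x,a,b)\cdot p)\). See Barron [7], Margellos and Lygeros [20], and, for time-dependent data, Fisac et al. [14].

Theorem 5 of [8] extends to (1.4) the estimate of Crandall and Lions [11] and Souganidis [25]: monotone finite differences have error \(O((\Delta x+\Delta t)^{1/2})\). Accuracy \(\varepsilon\) on a bounded region then costs \(O(\varepsilon^{-2d-2})\) operations, so each additional state variable multiplies the cost by \(\varepsilon^{-2}\). Semi-Lagrangian schemes [6] and viability algorithms [9] are also available, and [8] uses ENO schemes, without a convergence proof, to reduce numerical diffusion. To our knowledge, no published estimate for games with Lipschitz data improves the factor \(\varepsilon^{-2}\). On the other hand, storing \(\vartheta\) requires only a factor \(\varepsilon^{-1}\) per variable.

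We determine the optimal factor for monotone schemes when the number of controls is fixed and not too small. It is neither of these two. If \(f\) has \(s\) bounded derivatives, the factor is
\[
\varepsilon^{-\gamma},\qquad \gamma:=\frac{2s+2}{2s+1}.
\]
The upper bound comes from a new scheme whose nodes remember a few iterated integrals of the controls. The lower bound is unconditional for monotone schemes, whatever their mesh and numerical Hamiltonian. It extends to all algorithms under a hypothesis from complexity theory. In the games that prove it, the hard instance is encoded entirely in the state constraints.

Section 2 states the results. The scheme is analyzed in section 3. Section 4 constructs the hard games, and section 5 derives the lower bounds from them. The appendix shows that the factor \(\varepsilon^{-2}\) cannot be improved for general compact control sets.

**Notation.** We write \(|\cdot|\) for the Euclidean norm or the cardinality of a set, \(|\cdot|_\infty\) for the maximum norm, and \(t_+=\max(t,0)\). Symbols introduced in sections 3 and 4 for the two constructions are local to them.

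## 2. Main results

We fix an integer \(s\ge1\) and a horizon \(T>0\), and use the following assumptions.

**(H1)** \(A\) and \(B\) are nonempty finite sets. We put \(N:=|A||B|\).

**(H2)** For each \((a,b)\), the field \(f(\cdot,a,b)\) and its weak derivatives of order at most \(s\) are bounded by \(L\).

**(H3)** \(\vartheta_0\) and \(g\) are \(1\)-Lipschitz, with values in \([-1,1]\).

For \(s=1\), (H2) says that \(f\) is bounded and Lipschitz. Lipschitz data can be brought to the form (H3) by scaling and truncation, which do not change the capture basin.

**Remark 1.** Suppose that \(f\) is affine in \((a,b)\) and that the control sets are polytopes. Then \(H\), and hence \(\vartheta\), is unchanged if the polytopes are replaced by finite subsets containing their vertices. The results below therefore also apply to control-affine games with box constraints on the inputs.

**Definition 1.** A *monotone scheme* of cost \(S\) and stencil size \(k\) is a list \(G_1,\dots,G_S\) of real quantities depending on \((\vartheta_0,g)\). Each entry is either

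- the value of \(\vartheta_0\) or of \(g\) at a fixed point, or
- a function of at most \(k\) earlier entries that is nondecreasing in each of them.

The scheme is *\(\varepsilon\)-accurate at \(x\)* if there is an index \(i\) such that \(|G_i-\vartheta(x,T)|\le\varepsilon\) for all data satisfying (H3).

The points and the functions may depend in any way on \(f\), \(T\), and \(\varepsilon\), but not on \((\vartheta_0,g)\). No locality, consistency, or CFL condition is required. The monotone schemes of [8, section 5] are examples, with \(k=2d+2\). So are semi-Lagrangian schemes with linear interpolation on arbitrary meshes.

By an *algorithm* we mean a random access machine with words of \(O(\log(1/\varepsilon))\) bits. It can request values of \(f\), \(\vartheta_0\), and \(g\), to that many bits, at points of its choice. When running times are discussed, \(T\) is rational.

**Theorem 1** (upper bound). *Assume (H1)–(H2), and let \(\kappa:=2+\sum_{l=1}^s lN^l\). For every \(\varepsilon\in(0,1)\) there is a monotone scheme of stencil size \(2\) and cost at most*
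\[
C\varepsilon^{-\gamma d-\kappa}
\]
*that is \(\varepsilon\)-accurate at every point of \([0,1]^d\). A deterministic algorithm builds and evaluates it within the same bound. The constant \(C\) depends only on \(d,s,N,L,T\).*

**Theorem 2** (lower bound for monotone schemes). *Let \(d\ge7\), \(A=\{-1,0,1\}^4\), \(B=\{-1,0,1\}\), and \(T=3\). There is \(L=L(s,d)\) with the following property. Given \(k\ge2\) and \(\delta>0\), for every sufficiently small \(\varepsilon\) there is a dynamics, affine in \((a,b)\) and satisfying (H2), for which every monotone scheme of stencil size \(k\) that is \(\varepsilon\)-accurate at the origin has cost at least*
\[
\varepsilon^{-\gamma(d-6)+\delta}.
\]

For these control sets, and for any larger fixed finite ones, the optimal exponent of monotone schemes is therefore \(\gamma d+O(1)\).

The next result covers nonmonotone, adaptive, and grid-free methods. Recall that a *branching program* is a directed acyclic graph with a source, an accepting sink, and a rejecting sink. Each node other than the sinks reads one Boolean variable and has one outgoing edge for each of its values. The program is *satisfiable* if some assignment leads from the source to the accepting sink.

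**Theorem 3** (conditional lower bound for all algorithms). *Let \(d,A,B,T,L\) be as in Theorem 2. Suppose that, for some \(\delta\in(0,1)\), an algorithm computes \(\vartheta(0,T)\) within \(\varepsilon\) in time \(O(\varepsilon^{-\gamma(d-6)+\delta})\) for all data satisfying (H2)–(H3). Then there is \(\delta'>0\) such that satisfiability of branching programs with \(\nu\) variables and \(\Sigma\) nodes can be decided in time \(2^{(1-\delta')\nu}\Sigma^{O(1)}\).*

The hardness of this problem was used as a basis for lower bounds in [1]. We do not use the strong exponential time hypothesis for clauses of fixed width, whose refutation was announced in 2026. An algorithm as in the conclusion of Theorem 3 is not known even for formulas in conjunctive normal form of unrestricted width [18], which are a special case.

**Remark 2.** If \(|v-\vartheta(\cdot,T)|\le\varepsilon\), then (1.3) gives
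\[
\mathrm{Cap}^0(T)\subset\{v\le\varepsilon\}\subset\mathrm{Cap}^{3\varepsilon}(T),\qquad
\mathrm{Cap}^{-3\varepsilon}(T)\subset\{v<-\varepsilon\}\subset\mathrm{Cap}^0(T).
\]
Theorem 1 thus yields guaranteed outer and inner approximations of the capture basin. Conversely, the proofs of Theorems 2 and 3 use only the ability to separate the case \(0\in\mathrm{Cap}^0(T)\) from the case \(\vartheta(0,T)\ge3\varepsilon\).

**Remark 3.** These are worst-case results, and the dynamics in Theorem 2 depends on \(\varepsilon\). The upper and lower exponents differ by an additive constant that we have not tried to optimize. In particular, \(\gamma(d-6)\) exceeds \(d\) only for \(d>12(s+1)\). Upper bounds suited to small \(d\) are given in Remark 4.

### 2.1. Some comments

We indicate where the ingredients come from.

**The exponent.** The scheme returns to a grid of step \(\Delta\) only at the end of time windows of length \(\rho\). Inside a window it interpolates only a residual velocity of size \(\rho^s\). These two operations produce total variances \(\Delta^2/\rho\) and \(\Delta\rho^s\). Setting both equal to \(\varepsilon^2\) gives \(\Delta=\varepsilon^\gamma\).

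**The scheme.** Reading interpolation as a random step is the Markov chain method of Kushner and Dupuis [19]. We use that a small displacement can be rounded with a proportionally small variance. A related idea appears in Ashvinkumar's algorithm for restricted shortest paths [5]. Grids generated by the controls are used by Donald et al. [12] for double integrators and by Achdou and Capuzzo-Dolcetta [2] on the Heisenberg group. Expansions in iterated integrals of the controls (Chen–Fliess expansions) are used numerically by Grüne and Kloeden [15]. One half of Lemma 1 is the sum-up rounding of Sager, Bock, and Diehl [24]. For the cost of set-valued Euler schemes with one player, see Rieger and Wawryk [23].

**The lower bounds.** Lower bounds for dynamic programming usually count evaluations of the data, as in Chow and Tsitsiklis [10] and in our appendix. Under (H1) this cannot give more than \(\varepsilon^{-d}\). We use instead that a monotone scheme is a monotone real circuit in the sense of Pudlák [21] and Haken and Cook [16]. Lemma 3 is a version for such circuits of Razborov's sunflower method [22]. We apply it to a set system of the kind studied by Andreev [4] and by Alon and Boppana [3]. The splitting of variables in the proof of Theorem 3 follows Williams [26]. The quadratic potential in section 4 is a form of extremal aiming [17].

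## 3. Numerical scheme and error estimates

In this section (H1)–(H3) hold, and \(C\) denotes constants depending only on \(d,s,N,L,T\). We call a pair \(i=(a,b)\) a *letter* and write \(f_i=f(\cdot,a,b)\).

Let \(h=T/n\). Define \(W_n=\max(\vartheta_0,g)\) and
\[
W_j(x)=\max\Big(g(x),\ \max_b\min_a W_{j+1}\big(x+hf(x,a,b)\big)\Big). \tag{3.1}
\]
Then \(W_0(x)\) is the value of a game with \(n\) moves. At each move the second player announces \(b\), the first answers \(a\), and the state makes an Euler step. Because the control sets are finite, this discretization is of first order.

**Lemma 1.** *For every \(x\), \(|W_0(x)-\vartheta(x,T)|\le Ch\).*

*Proof.* **Step 1. Occupation times.** Let \(\iota,\iota'\) be letter-valued controls with trajectories \(X,X'\) starting from \(x\). Put \(O_i(t)=\int_0^t(1_{\iota=i}-1_{\iota'=i})\). Then
\[
X(t)-X'(t)=\int_0^t\big(f_\iota(X)-f_\iota(X')\big)+\sum_i\int_0^tf_i(X')\,dO_i .
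\]
Suppose that \(|O_i|\le Ch\) on \([0,T]\) for all \(i\). Since \(f_i(X'(\cdot))\) is bounded and Lipschitz, integration by parts and Gronwall's lemma give \(|X-X'|\le Ch\). If \(\iota'\) is constant on each step, its Euler polygon is within \(Ch\) of \(X'\). The continuous payoff of \(\iota\) and the discrete payoff of \(\iota'\) then differ by at most \(Ch\).

**Step 2. \(W_0\le\vartheta+Ch\).** Fix a strategy \(\mathbf a\), and let the second player play optimally in the discrete game. His announcements define a piecewise constant control \(\beta\). Once \(b\) is announced, \(\mathbf a[\beta]\) is known up to the end of the current step.

Define the deficit of \((a,b)\) as the time spent at this letter by \((\mathbf a[\beta],\beta)\) up to the end of the step, minus the time spent there by the discrete play so far. For the announced \(b\), these deficits sum to \(h\). The first player answers with an \(a\) of largest deficit.

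By induction, after each answer all deficits exceed \(-h\), and for each \(b\) they sum to zero. They are thus bounded by \(|A|h\). Step 1 shows that the payoff of \((\mathbf a[\beta],\beta)\) is at least \(W_0(x)-Ch\).

**Step 3. \(\vartheta\le W_0+Ch\).** The first player runs an auxiliary discrete game, in which he answers optimally. Moves after the \(n\)th are answered arbitrarily. Given \(\beta\), let \(\ell_b(t)=\int_0^t1_{\beta=b}\).

At time \(0\) he submits every \(b\in B\) to the auxiliary game. He submits \(b\) again whenever \(\ell_b\) first reaches a positive multiple of \(h\). Simultaneous submissions are made in a fixed order. At time \(t\) he plays the answer to the latest submission of \(\beta(t)\). This defines a nonanticipative strategy.

The number of submissions up to time \(t\) is \(n(t)=\sum_b(\lfloor \ell_b(t)/h\rfloor+1)\), so \(t\le n(t)h\le t+|B|h\). For each letter, the time spent there by these \(n(t)\) moves exceeds the time spent there by the real play by an amount in \([0,h]\). Hence Step 1 applies with \(|O_i|\le(|B|+1)h\), and the real payoff is at most \(W_0(x)+Ch\). ∎

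We now discretize in space. Let \(\rho=Mh\) with \(M\ge1\) an integer, and let \(0<\Delta\le h\). We assume that \(\rho\) is smaller than a suitable constant.

For a letter-valued control \(\iota\) on \([0,t]\) and a word \(\mathbf i=i_1\cdots i_l\), set
\[
\sigma_{\mathbf i}(t)=\int_{0<t_1<\dots<t_l<t}\ \prod_{k=1}^l1_{\iota(t_k)=i_k}\,dt_1\cdots dt_l,\qquad\sigma_\emptyset=1.
\]
The family \(\sigma=(\sigma_{\mathbf i})_{|\mathbf i|\le s}\) is the *signature* of \(\iota\). It satisfies \(\dot\sigma_{\mathbf ii}=\sigma_{\mathbf i}1_{\iota=i}\). In particular, the signature after one more step with letter \(i\) depends only on \(\sigma\) and \(i\).

For \(c\in\rho\mathbb Z^d\), let \(P_i\) be the Taylor polynomial of \(f_i\) at \(c\) of degree \(s-1\). Put \(D_i=P_i\cdot\nabla\), \(D_{\mathbf i}=D_{i_1}\cdots D_{i_l}\), and
\[
\Phi_c(y,\sigma):=\sum_{|\mathbf i|\le s}\sigma_{\mathbf i}\,(D_{\mathbf i}\,\mathrm{id})(y).
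\]

Let \(j'\) be the remainder of \(j\) modulo \(M\). A *node at step \(j\)* is a triple \(q=(c,y,\sigma)\) such that

- \(c\in\rho\mathbb Z^d\), \(y\in\Delta\mathbb Z^d\), and \(|y-c|_\infty\le2\rho+2j'h\);
- \(\sigma\) is the signature of a control on \([0,j'h]\) that is constant on each step.

Its *position* is \(X(q):=\Phi_c(y,\sigma)\).

Given a node \(q\) and a letter \(i\), put \(X^*=X(q)+hf_i(X(q))\). We define a random successor \(q'=(c',y',\sigma')\) in two cases.

(a) If \(M\) does not divide \(j+1\), then \(c'=c\), and \(\sigma'\) is \(\sigma\) extended by one step with letter \(i\). Let \(y^*\) be the solution near \(y\) of \(\Phi_c(y^*,\sigma')=X^*\).

(b) If \(M\) divides \(j+1\), then \(c'\) is a point of \(\rho\mathbb Z^d\) nearest to \(X^*\), and \(\sigma'\) is the signature of the empty control. Let \(y^*=X^*\).

In both cases \(y'\) is obtained by rounding each coordinate of \(y^*\) at random to one of its two neighbors in \(\Delta\mathbb Z\), independently and with \(\mathbb Ey'=y^*\).

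The scheme is
\[
\begin{aligned}
v_n(q)&=\max(\vartheta_0,g)(X(q)),\\
v_j(q)&=\max\Big(g(X(q)),\ \max_b\min_a\mathbb E\,v_{j+1}(q')\Big).
\end{aligned}\tag{3.2}
\]
It is deterministic, since each expectation is a convex combination of \(2^d\) values.

**Lemma 2** (consistency). *The successor is a well-defined node at step \(j+1\). The error \(\xi:=X(q')-X^*\) satisfies \(|\xi|\le C\Delta\) and*
\[
\mathbb E|\xi|^2+|\mathbb E\xi|\le e_j:=\begin{cases}C\Delta h(\rho^s+h)&\text{in case (a)},\\ C\Delta^2&\text{in case (b)}.\end{cases}
\]

*Proof.* Case (b) is immediate. In case (a), take a control \(\iota\) on \([0,j'h]\) with signature \(\sigma\), and extend it by one step with letter \(i\). Let \(Z\) solve \(\dot Z=P_\iota(Z)\), \(Z(0)=y\). On the interval considered, whose length is at most \(\rho\), we have \(|Z-c|\le C\rho\).

Iterating the identity \(\varphi(Z(t))=\varphi(y)+\int_0^tD_\iota\varphi(Z)\) gives, for every letter \(i'\),
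\[
P_{i'}(Z(t))=\sum_{|\mathbf i|\le s-1}\sigma_{\mathbf i}(t)\,D_{\mathbf i}P_{i'}(y)+O(\rho^s).
\]
For \(i'=\iota(t)\), the sum equals \(\frac d{dt}\Phi_c(y,\sigma(t))\). It follows that \(|\Phi_c(y,\sigma(t))-Z(t)|\le C\rho^{s+1}\). Since \(|f_{i'}(Z)-P_{i'}(Z)|\le C\rho^s\), we obtain
\[
\frac d{dt}\Phi_c(y,\sigma(t))=f_{\iota(t)}\big(\Phi_c(y,\sigma(t))\big)+O(\rho^s).
\]
Integration over the last step yields \(|\Phi_c(y,\sigma')-X^*|\le Ch(\rho^s+h)\).

On the unit ball around \(c\), the map \(\Phi_c(\cdot,\sigma')-\mathrm{id}\) has \(C^2\) norm at most \(C\rho\). By the contraction principle, \(y^*\) exists, is unique in that ball, and satisfies
\[
|y^*-y|\le Ch(\rho^s+h)\le h .
\]
Thus \(|y'-y|_\infty\le2h\), and \(q'\) is a node.

Rounding a number at distance \(e\) from \(\Delta\mathbb Z\) has variance at most \(\Delta e\). Since \(y\in\Delta\mathbb Z^d\), this gives \(\mathbb E|y'-y^*|^2\le C\Delta h(\rho^s+h)\). Finally, \(\xi=\Phi_c(y',\sigma')-\Phi_c(y^*,\sigma')\), and the stated bounds follow from Taylor's formula and \(\mathbb Ey'=y^*\). ∎

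**Proposition 1** (error estimate). *For every node \(q\) at step \(0\) and every \(x\),*
\[
|v_0(q)-\vartheta(x,T)|\le C\Big(|X(q)-x|+h+\sqrt{\Delta\rho^s}+\frac{\Delta}{\sqrt\rho}\Big). \tag{3.3}
\]

*Proof.* Let \(E_j=\sum_{l=j}^{n-1}e_l\), and let \(L'\) be a Lipschitz constant of the fields \(f_i\). We claim that, for all nodes \(q\) at step \(j\) and all \(x\),
\[
|v_j(q)-W_j(x)|\le(1+L'h)^{n-j}\Big(\sqrt{|X(q)-x|^2+E_j}+E_j\Big). \tag{3.4}
\]
For \(j=n\) this follows from (H3). Assume it at step \(j+1\), and fix a letter \(i\). Put \(x'=x+hf_i(x)\) and \(R=|X^*-x'|\), so that \(R\le(1+L'h)|X(q)-x|\). Lemma 2 gives
\[
\mathbb E|X(q')-x'|^2\le(R+e_j)^2+e_j .
\]
By Jensen's inequality,
\[
\mathbb E\sqrt{|X(q')-x'|^2+E_{j+1}}\le\sqrt{(R+e_j)^2+E_j}\le\sqrt{R^2+E_j}+e_j .
\]
Hence \(|\mathbb Ev_{j+1}(q')-W_{j+1}(x')|\) is bounded by the right side of (3.4). So is \(|g(X(q))-g(x)|\). Minima and maxima preserve this bound, and the claim follows.

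Case (b) occurs at most \(T/\rho\) times, so \(E_0\le C(\Delta\rho^s+h^2+\Delta^2/\rho)\). We conclude by Lemma 1. ∎

*Proof of Theorem 1.* Choose \(h\) to be a small multiple of \(\varepsilon\), with \(\rho\) comparable to \(h^{2/(2s+1)}\) and \(\Delta\) comparable to \(h^\gamma\). Then \(\Delta\rho^s\) and \(\Delta^2/\rho\) are both comparable to \(h^2\). Start from the nodes at step \(0\) whose positions are within \(\sqrt d\,\Delta\) of \([0,1]^d\). By (3.3), the scheme is \(\varepsilon\)-accurate on that cube.

A position moves by at most \(Ch\) per step, so all nodes reached lie in a bounded set. At each step there are at most \(C\Delta^{-d}\) pairs \((c,y)\). For a word of length \(l\), the number \(l!\,h^{-l}\sigma_{\mathbf i}\) is a sum of multinomial coefficients, and it is at most \(M^l\). There are therefore at most
\[
\prod_{l=1}^s(M^l+1)^{N^l}\le CM^{\kappa-2}
\]
signatures. At each node, (3.2) uses a bounded number of samples and of binary minima, maxima, and convex combinations. Since \(M\le1/h\), the cost is at most
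\[
Ch^{-1}\Delta^{-d}M^{\kappa-2}\le C\varepsilon^{-\gamma d-\kappa+1}.
\]

It remains to discuss finite precision. Finite differences of step \(h\) give the coefficients of \(P_i\) within \(O(h)\), which leaves Lemma 2 unchanged. We compute the positions and \(y^*\) within \(h^3\), the latter by the contraction iteration. This adds \(O(h^3)\) to each \(e_j\). Rounding each \(v_j\) within \(h^2\) adds \(O(h)\) to the final error. The nodes are enumerated forward and evaluated backward, in time polynomial in \(\log(1/\varepsilon)\) per node. The remaining factor \(\varepsilon^{-1}\) absorbs these logarithms. ∎

**Remark 4.** Two variants are preferable when \(d\) is small.

(i) For \(M=1\), (3.2) is the usual semi-Lagrangian scheme. Estimate (3.3) allows \(\Delta\) comparable to \(h^{3/2}\), and the cost is \(C\varepsilon^{-3d/2-1}\) for every \(N\).

(ii) Let \(s=1\) and \(f=F_0+\sum_{l=1}^mu_lF_l\), where the inputs \(u_l\) of the two players take integer values. Suppose that \(F_1,\dots,F_m\) are uniformly linearly independent. Take \(h/\Delta\) to be an integer. For nodes with center \(c\), replace \(\Delta\mathbb Z^d\) by \(\Delta E_c\mathbb Z^d\), where the matrix \(E_c\) has first columns \(F_l(c)\) and \(E_c,E_c^{-1}\) are uniformly bounded. Only the constants in the proofs change. Positions now lie in \(j'hF_0(c)+\Delta E_c\mathbb Z^d\), and their transitions depend only on \(c\) and the position. Merging nodes accordingly gives cost \(C\varepsilon^{-4d/3-1}\).

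## 4. A family of games with state constraints

Let \(r=d-6\ge1\), and let \(m,\Lambda\ge2\) be integers. Put
\[
\mathcal I=\{0,\dots,m^{2s+1}-1\}^r,\qquad\mathcal P=\{0,\dots,m-1\}^r,\qquad\mathcal N=\{0,\dots,\Lambda-1\}.
\]
Let \(\mathcal F\) be a set of tuples \((I,j,n,n',i,p)\) with \(I\in\mathcal I\), \(1\le j\le\Lambda\), \(n,n'\in\mathcal N\), \(1\le i\le r\), and \(0\le p<m\).

For \((I,P)\in\mathcal I\times\mathcal P\), the transition \(n\to n'\) at step \(j\) is *forbidden* if \((I,j,n,n',i,P_i)\in\mathcal F\) for some \(i\). Any rule that, for given \(I,j,n,n'\), involves at most one coordinate of \(P\) can be written in this form. The pair \((I,P)\) is *blocked* if every sequence \(n_0,\dots,n_\Lambda\) in \(\mathcal N\) with \(n_0=n_\Lambda=0\) has a transition \(n_{j-1}\to n_j\) that is forbidden at step \(j\).

**Proposition 2.** *Let \(A,B,T\) be as in Theorem 2. There are \(L,c>0\), depending only on \(s\) and \(d\), with the following property. For all \(m,\Lambda\) there exist a dynamics \(f\) affine in \((a,b)\), a function \(\vartheta_0\), and for each \(\mathcal F\) a function \(g_{\mathcal F}\), satisfying (H2)–(H3), such that, with \(\varepsilon_0:=c\,(m\Lambda)^{-(2s+1)}\):*

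(i) *If no pair is blocked, then \(0\in\mathrm{Cap}^0(3)\).*

(ii) *If some pair is blocked, then \(\vartheta(0,3)\ge3\varepsilon_0\).*

(iii) *For each \(x\) there is a tuple \(\pi(x)\) such that \(g_{\mathcal F}(x)\) depends on \(\mathcal F\) only through the indicator of \(\pi(x)\in\mathcal F\), and is nondecreasing in it. For rational \(x\), this tuple, and the values of the data given the indicator, can be computed in time polynomial in \(\log(m\Lambda)\) and the length of \(x\).*

The idea is as follows. A variable \(y\in\mathbb R^r\) is confined to one cell of a fine lattice. The cell encodes \(I\), and the position inside the cell encodes \(P\). The first player repeatedly displays a sequence \((n_j)\). The second player may object to a transition by pointing at a pair \((i,p)\) that forbids it, and the obstacle then forces a variable \(z\) to increase. The first player can cancel this increase by trading \(y_i\) against \(z\), provided that \(p\ne P_i\).

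*Proof.* There are four steps.

**Step 1. The dynamics.** Let
\[
\chi(t)=\big((t-\tfrac34)(\tfrac78-t)\big)_+^{s+1},\qquad\bar\chi=\int\chi .
\]
This function is of class \(C^s\), is \(1\)-Lipschitz, and takes values in \([0,1]\). Fix an integer \(R\ge1500r^2/\bar\chi\), and put
\[
\rho=\frac1{Rm^2\Lambda^2},\qquad Y=8m\Lambda\rho^{s+1},\qquad\omega=\frac\rho{16rm},\qquad\eta=\rho^{s-1}\omega,\qquad\varepsilon_0=\frac Y9 .
\]
Then \(\varepsilon_0\) has the stated form, and direct substitution gives
\[
6Ym^{2s+1}\le1,\qquad6Y\Lambda\le\frac\rho8\le\frac1{8r},\qquad\frac{\eta\bar\chi}\Lambda\ge11rY. \tag{4.1}
\]

Divide \([2,3]\) into *slots* \([t_{l-1},t_l]\), where \(t_l=2+l\rho\). Group them into consecutive *periods* of \(\Lambda\) slots. Let \(j(l)\in\{1,\dots,\Lambda\}\) be the rank of slot \(l\) in its period, and put \(\chi_l(\tau)=\chi((\tau-t_{l-1})/\rho)\).

We need three more functions. They are bounded, of class \(C^s\), piecewise polynomial with finitely many pieces and rational coefficients, and depend only on \(s\) and \(r\).

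- \(\theta:\mathbb R\to\mathbb R^r\) has components \(\theta_i(\tau)=(r/\bar\chi)\,\chi(r\tau-i+1)\). They have integral \(1\) and disjoint supports in \([0,1-\frac1{8r}]\).
- \(\zeta:\mathbb R\to\mathbb R\) is nondecreasing and equals the identity on \([-1,1]\).
- \(F:\mathbb R\to\mathbb R^r\times\mathbb R\) satisfies
\[
F\Big(\frac{4i-3+2q}{8r}\Big)=(e_i,-q)\qquad\text{for }1\le i\le r,\ -\tfrac14\le q\le1,
\]
where \(e_i\) is the \(i\)th basis vector. These arguments fill \(r\) disjoint closed intervals in \([0,\frac12]\).

The state is \((\tau,y,z,v,w,\xi_0,\xi_1)\), with \(y\in\mathbb R^r\) and the other six variables real. The index of \(\xi\) is read modulo \(2\). The first player chooses \((a,u,u_0,u_1)\in\{-1,0,1\}^4\), the second chooses \(b\in\{-1,0,1\}\), and
\[
\begin{gathered}
\dot\tau=1,\qquad\dot v=2u,\qquad\dot w=b,\qquad\dot\xi_0=u_0,\qquad\dot\xi_1=u_1,\\
(\dot y,\dot z)=\big(b\,\theta(\tau)+3Ya\,\theta(\tau-1),\ \zeta(v)\big)+a\,\rho^s\sum_l\chi_l(\tau)\,F(w/\rho).
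\end{gathered}\tag{4.2}
\]
Thanks to the factor \(\rho^s\), (H2) holds with \(L=L(s,d)\). The initial state is \(0\), so \(\tau(t)=t\).

**Step 2. The target and the obstacle.** Put \(w_{i,p}=\rho\,(4i-3+2p/m)/(8r)\) and
\[
\psi_{l,i,p}(\tau,w)=\chi_l(\tau)\,\rho^{s-1}\big(\omega-|w-w_{i,p}|\big)_+ .
\]
These functions are \(1\)-Lipschitz in each variable, and they are positive on pairwise disjoint sets. Where \(\psi_{l,i,p}>0\), we have
\[
F(w/\rho)=(e_i,-q)\quad\text{with}\quad|mq-p|<\tfrac14 . \tag{4.3}
\]
For \(k=0,1\), let \(\Theta_k\) be the union of the intervals \([t_{l-1},t_{l-1}+\rho/8]\) over the slots \(l\equiv k\pmod 2\).

Let \(\tilde g\) be the maximum of \(0\), of \(-v\), and of the functions
\[
\min\big(\operatorname{dist}_\infty(y,6Y\mathbb Z^r)-Y,\ \ \tau-2+Y\big), \tag{4.4}
\]
\[
\min\big(\operatorname{dist}(\xi_k,6Y\mathcal N),\ \ \operatorname{dist}(\tau,\Theta_k)\big),\qquad k=0,1, \tag{4.5}
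\]
\[
\min\big(\psi_{l,i,p}(\tau,w)-v,\ \ 3Y-|(y,\xi_{l-1},\xi_l)-6Y(I,n,n')|_\infty\big). \tag{4.6}
\]
There is one function (4.6) for each slot \(l\) and each tuple \((I,j(l),n,n',i,p)\in\mathcal F\). Before forming them, we add to \(\mathcal F\) all tuples with \(j=1\) and \(n\ne0\), and all those with \(j=\Lambda\) and \(n'\ne0\). This does not change which pairs are blocked.

Let \(\tilde\vartheta_0=z-3Y\). Both \(\tilde g\) and \(\tilde\vartheta_0\) are \(3\)-Lipschitz. We obtain \(g_{\mathcal F}\) and \(\vartheta_0\) by dividing them by \(3\) and truncating at \(\pm1\).

A term (4.6) can exceed \(\max(0,-v)\) only where \(\psi_{l,i,p}\) and the second argument of the minimum are both positive. At a given point this happens for at most one slot and one tuple. They are found by rounding the coordinates, which proves (iii).

In the next two steps, payoffs are computed with \(\tilde g\) and \(\tilde\vartheta_0\).

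**Step 3. Proof of (i).** We describe a nonanticipative strategy. Inputs that are not mentioned are zero.

At time \(1\) the first player chooses \(I\in\mathbb Z^r\) with \(|y(1)-6YI|_\infty\le3Y\). He uses \(a=\pm1\) on an initial part of the support of each \(\theta_i(\cdot-1)\), so that \(y=6YI\) on \([2-\frac1{8r},2]\). For \(t\ge2\) set
\[
Q=m\,(y-6YI)/Y .
\]

At the beginning of each period he takes a point \(P\in\mathcal P\) nearest to \(Q\), and a sequence from \(0\) to \(0\) with no transition forbidden for \((I,P)\). If \(I\notin\mathcal I\), nothing is forbidden. Let \(n_0,n_1,\dots\) be the concatenation of these sequences, indexed by the slots. During the first eighth of slot \(l\) he moves \(\xi_l\) to \(6Yn_l\), which (4.1) allows. The terms (4.5) therefore vanish.

In slot \(l\), call \((i,p)\) *active* at time \(t\) if
\[
(I,j(l),n_{l-1},n_l,i,p)\in\mathcal F\quad\text{and}\quad\psi_{l,i,p}(t,w(t))>0 .
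\]
At most one pair is active, and it satisfies \(p\ne P_i\). In that case the first player uses \(a=\operatorname{sign}(p-P_i)\), and we put \(\psi(t)=\psi_{l,i,p}(t,w(t))\). At all other times \(\psi(t)=0\). The function \(\psi\) is \(2\)-Lipschitz on \([0,3]\).

At each multiple of \(Y/8\), he chooses \(u=1\) if \(v-\psi<Y/2\), and \(u=-1\) otherwise. He keeps this value until the next multiple. In between, \(v-\psi\) is monotone in the direction of \(u\) and changes by at most \(Y/2\). Hence
\[
\psi\le v\le\psi+Y\quad\text{on }[0,3]. \tag{4.7}
\]

We claim that \(Q\) stays in \([-\frac14,m-\frac34]^r\). This holds at time \(2\). If it holds at the beginning of a period, then \(|Q-P|_\infty\le\frac12\) at that time. During the period each coordinate of \(Q\) moves by at most \(m\Lambda\rho^{s+1}/Y=\frac18\). When \((i,p)\) is active, (4.3) therefore gives
\[
a\,(mq-Q_i)\ge1-\tfrac14-\tfrac58=\tfrac18 . \tag{4.8}
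\]
So \(Q_i\) only moves toward points \(mq\) of the interval \([-\frac14,m-\frac34]\), and the claim follows.

In particular \(|y-6YI|_\infty\le Y\) for \(t\ge2-Y\), so (4.4) is nonpositive. If \(\psi_{l,i,p}>0\) and the second argument in (4.6) is positive, then the tuple is the active one. By (4.7), all the terms (4.6) are nonpositive, as is \(-v\). Thus \(\tilde g=0\) along the trajectory.

Finally, consider on \([2,3]\) the function
\[
\Psi=z+\frac{|y-6YI|^2}{2Y}.
\]
When a pair is active, (4.8) and \(\psi\le\eta\chi_l\) give
\[
\dot\Psi=v-\frac{\rho^s\chi_l}m\,a\,(mq-Q_i)\le v-\frac{\rho^s\chi_l}{8m}\le v-\psi\le Y .
\]
Otherwise \(\dot\Psi=v\le Y\). Since \(\Psi(2)=z(2)\le2Y\), we obtain \(z(3)\le\Psi(3)\le3Y\). The target is reached, and (i) is proved.

**Step 4. Proof of (ii).** Let \((I,P)\) be blocked, and let \(\mathbf a\) be any strategy.

On \([0,1]\) the second player steers \(y\) to \(6YI\), which lies in \([0,1]^r\) by (4.1). On \([1,2]\) he brings \(w\) back to \(0\).

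At time \(t_{l-1}+\rho/4\) he reads the elements \(n,n'\) of \(\mathcal N\) nearest to \(\xi_{l-1}/(6Y)\) and \(\xi_l/(6Y)\). He chooses \(i\) with \((I,j(l),n,n',i,P_i)\in\mathcal F\) if there is one, and \(i=1\) otherwise. He moves \(w\) to \(w_{i,P_i}\), which takes time at most \(\rho/2\), and keeps it there until the next reading. Since \(\mathbf a\) is nonanticipative, these rules define a control \(\beta\) step by step.

Suppose that the resulting payoff is less than \(Y\). Then \(v>-Y\) throughout. By (4.4), \(y\) stays at distance less than \(2Y\) from \(6Y\mathbb Z^r\) on \([2,3]\). Since \(|y(2)-6YI|_\infty\le3Y\), continuity gives
\[
|y-6YI|_\infty<2Y\quad\text{on }[2,3].
\]
By (4.5), on \([t_{l-1}+\rho/4,\ t_{l+1}-\rho/8]\cap[0,3]\) the variable \(\xi_l\) stays within \(Y\) of a single point \(6Yn_l\), with \(n_l\in\mathcal N\). This interval contains the reading times of slots \(l\) and \(l+1\) and the supports of \(\chi_l\) and \(\chi_{l+1}\). The readings thus form a single sequence \((n_l)\).

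Because \((I,P)\) is blocked, and because of the tuples added in Step 2, each period contains a slot \(l\) whose transition is forbidden. On the support of that \(\chi_l\), the corresponding term (4.6) has first argument \(\eta\chi_l-v\) and second argument greater than \(Y\). Hence \(v>\eta\chi_l-Y\) there. There are \(1/(\Lambda\rho)\) periods, so
\[
\int_0^3\zeta(v)\,dt\ge\frac{\eta\bar\chi}\Lambda-3Y .
\]
Whenever some \(\chi_l\) is positive, \(F(w/\rho)=(e_i,-P_i/m)\) for some \(i\). On \([2,3]\) the derivative of \(z+P\cdot y/m\) is therefore \(\zeta(v)\), whatever the value of \(a\). By (4.1),
\[
z(3)\ge\frac{\eta\bar\chi}\Lambda-3Y-4rY\ge4Y .
\]
Then \(\tilde\vartheta_0\ge Y\) at the final time, a contradiction. Every strategy thus allows a payoff of at least \(Y\). After normalization, \(\vartheta(0,3)\ge Y/3=3\varepsilon_0\). ∎

## 5. Proofs of the lower bounds

We use the sunflower lemma of Erdős and Rado [13]: among more than \(l!\,p^l\) distinct sets of size at most \(l\), there are \(p\) sets whose pairwise intersections all equal one set, called the *core*. The \(p\) disjoint differences with the core are the *petals*.

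**Lemma 3.** *Let \(k,\lambda\ge2\) be integers. Let \(\mathcal U\) be a family of \(n\ge2\) subsets of a finite set \(\Omega\). Assume that each has at least \(\log_2n+\lambda+1\) elements, and that any two share fewer than \(\lambda\) elements.*

*Let \(G_1,\dots,G_S\) be real functions of \(V\subset\Omega\). Assume that each is a nondecreasing function either of a single indicator \(1_{e\in V}\) or of at most \(k\) earlier entries. Suppose that \(G_S(U)>G_S(V)\) whenever \(U\in\mathcal U\) and \(V\) contains no member of \(\mathcal U\). Then*
\[
S\ge c(k,\lambda)\,\frac n{(\log n)^{k\lambda}},\qquad c(k,\lambda)>0 .
\]

*Proof.* We may assume \(S\le n\). Put
\[
l=k\lambda,\qquad p=\lceil2^l\ln(2^{\lambda+1}n^2)\rceil,\qquad K=l!\,p^l ,
\]
and let \(V\) be a uniformly random subset of \(\Omega\).

We process the entries in order. Along the way we discard some members of \(\mathcal U\) and declare some sets \(V\) exceptional. After entry \(i\), each remaining \(U\) will have a subset \(Z_i(U)\subset U\), with fewer than \(\lambda\) elements, such that
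\[
V\supset Z_i(U),\ V\text{ not exceptional}\quad\Longrightarrow\quad G_i(V)\ge G_i(U). \tag{5.1}
\]

If \(G_i\) is a function of \(1_{e\in V}\), take \(Z_i(U)=U\cap\{e\}\).

Otherwise, let \(Z'(U)\) be the union of the sets attached to \(U\) at the arguments of \(G_i\). It has at most \(l\) elements, and by monotonicity it satisfies (5.1). If \(|Z'(U)|<\lambda\), put \(Z_i(U)=Z'(U)\). Call the other remaining members *pending*. Their sets \(Z'(U)\) are distinct, by the assumption on intersections.

While more than \(K\) members are pending, choose \(p\) of them, \(U_1,\dots,U_p\), whose sets \(Z'(U_j)\) form a sunflower. Number them so that \(G_i(U_1)\) is smallest. Let \(Z_i(U_1)\) be the core. It lies in \(U_1\cap U_2\), so it has fewer than \(\lambda\) elements. Declare exceptional every \(V\) that contains none of the petals. This event has probability at most
\[
(1-2^{-l})^p\le2^{-\lambda-1}n^{-2}.
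\]
A nonexceptional \(V\) containing the core contains some \(Z'(U_j)\), and so \(G_i(V)\ge G_i(U_j)\ge G_i(U_1)\). Thus (5.1) holds for \(U_1\), which is no longer pending. When at most \(K\) pending members are left, we discard them.

At most \(Sn\le n^2\) sunflowers are used in all. So \(V\) is exceptional with probability at most \(2^{-\lambda-1}\). The probability that it contains a member of \(\mathcal U\) is also at most \(2^{-\lambda-1}\).

Suppose that some \(U\) is never discarded. The event \(V\supset Z_S(U)\) has probability greater than \(2^{-\lambda}\). Hence some nonexceptional \(V\) contains \(Z_S(U)\) and no member of \(\mathcal U\). By (5.1), \(G_S(V)\ge G_S(U)\), contrary to the hypothesis. All members are therefore discarded, and \(SK\ge n\). ∎

*Proof of Theorem 2.* Fix a large integer \(\lambda\), and let \(m\to\infty\). Put
\[
J=\lambda+1+\lceil\log_2m^{(2s+2)r}\rceil .
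\]
By Chebyshev's estimates, for large \(m\) there is a set \(\mathcal Q\) of \(J\) primes in \([m^{r/\lambda},2m^{r/\lambda}]\). Let \(\Omega\) be the set of triples \((I,q,c)\) with \(I\in\mathcal I\), \(q\in\mathcal Q\), and \(c\in\mathbb Z/q\mathbb Z\). For \(P\in\mathcal P\) put \(\bar P=\sum_iP_im^{i-1}\), and let
\[
U(I,P)=\{(I,q,\bar P\bmod q):q\in\mathcal Q\}.
\]
Two distinct integers in \([0,m^r)\) are congruent modulo fewer than \(\lambda\) primes of \(\mathcal Q\). The \(m^{(2s+2)r}\) sets \(U(I,P)\) therefore satisfy the assumptions of Lemma 3.

Take \(\Lambda=r+2+\sum_{q\in\mathcal Q}q=m^{r/\lambda+o(1)}\), and label the pairs \((q,c)\) by distinct nonzero elements of \(\mathcal N\). For \(V\subset\Omega\), define \(\mathcal F(V)\) by allowing only the following transitions:

- at step \(1\), \(0\to(q,0)\) for any \(q\in\mathcal Q\);
- at step \(i+1\), for \(1\le i\le r\), \((q,c)\to(q,c+P_im^{i-1})\);
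- at step \(r+2\), \((q,c)\to0\), provided that \((I,q,c)\notin V\);
- at later steps, \(0\to0\).

Then \((I,P)\) is blocked if and only if \(U(I,P)\subset V\). The membership of a given tuple in \(\mathcal F(V)\) is either independent of \(V\) or equivalent to \(e\in V\) for a single \(e\in\Omega\).

Consider the dynamics of Proposition 2 and a monotone scheme that is \(\varepsilon\)-accurate at the origin, with \(\varepsilon\le\varepsilon_0\). We may assume that the accurate entry is the last one. Apply the scheme to \((\vartheta_0,g_{\mathcal F(V)})\). By Proposition 2(iii), its entries are functions of \(V\) of the kind considered in Lemma 3. The last entry is at least \(2\varepsilon_0\) when \(V\) is one of the sets \(U(I,P)\), and at most \(\varepsilon_0\) when \(V\) contains none of them. The cost is thus at least \(m^{(2s+2)r-o(1)}\).

Given \(\varepsilon\), choose \(m=\lfloor\varepsilon^{-1/((2s+1)(1+2r/\lambda))}\rfloor\). Since \(\varepsilon_0=m^{-(2s+1)(1+r/\lambda)+o(1)}\), we have \(\varepsilon\le\varepsilon_0\) for small \(\varepsilon\). The cost is then at least
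\[
\varepsilon^{-\gamma r/(1+2r/\lambda)+o(1)} .
\]
Taking \(\lambda\) large in terms of \(\delta\) completes the proof. ∎

*Proof of Theorem 3.* After adding a bounded number of unused variables, we may assume that \(\nu=(2s+2)r\mu\) for an integer \(\mu\ge1\). Put \(m=2^\mu\). Binary expansions identify the assignments with the pairs \((I,P)\in\mathcal I\times\mathcal P\).

Let \(\Lambda=\Sigma+1\), and number the nodes of the program from \(0\), starting with the source. At steps \(j\le\Sigma\), allow only the transition from a node to its successor under the assignment, a sink being its own successor. At step \(\Lambda\), allow only the transition from the rejecting sink to \(0\). Each rule reads at most one variable, so these rules define a set \(\mathcal F\). A pair is blocked exactly when the program accepts the corresponding assignment.

By Proposition 2, computing \(\vartheta(0,3)\) within \(\varepsilon_0\) decides satisfiability. Each request for a value of the data can be answered in time \((\nu\Sigma)^{O(1)}\). The total time is at most
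\[
\varepsilon_0^{-\gamma r+\delta}\,(\nu\Sigma)^{O(1)}=2^{\nu-(2s+1)\delta\mu}\,(\nu\Sigma)^{O(1)} .
\]
The conclusion holds for any positive \(\delta'<\delta/(\gamma r)\). ∎

## Appendix. General compact control sets

Assumption (H1) cannot be removed from Theorem 1. For the compact control sets allowed in [8], the cost \(\varepsilon^{-2d-2}\) of finite differences is optimal up to a factor \(\varepsilon^{-3}\).

**Theorem 4.** *Let \(d\ge2\), let \(A\) be the closed unit ball of \(\mathbb R^d\), and let \(B\) be the unit sphere. There are constants \(L\) and \(c(d)>0\) with the following property. Consider a deterministic algorithm that accesses the dynamics only through values of \(f\) or of \(H\). Suppose that it approximates \(\vartheta(\cdot,1)\) within \(\varepsilon\) on \([0,1]^d\) whenever (H3) holds and \(f\) is bounded by \(L\) and \(L\)-Lipschitz in \((x,a,b)\). Then, for small \(\varepsilon\), it makes at least \(c(d)\,\varepsilon^{-(2d-1)}\) evaluations on some input.*

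*Proof.* Put \(\eta=3\varepsilon\), \(g=\vartheta_0=\operatorname{dist}(\cdot,4\eta\mathbb Z^d)\), and \(f_0(x,a,b)=a-(a\cdot b)b\). The Hamiltonian of \(f_0\) is zero. With \(a=0\) the first player keeps the state at rest, so \(\vartheta(\cdot,1)\) vanishes on \(4\eta\mathbb Z^d\).

Let \(x_*\) range over \(4\eta\mathbb Z^d\cap[0,1]^d\), and let \(b_*\) range over a maximal \(8\eta\)-separated subset of \(B\). There are at least \(c(d)\,\varepsilon^{-(2d-1)}\) such pairs. For each of them set
\[
f=f_0+\psi(x,b)\,b,\qquad\psi(x,b)=\big(2\eta-\max(|x-x_*|,|b-b_*|)\big)_+ .
\]
These dynamics are bounded and Lipschitz, uniformly in \(\varepsilon\le1\).

Start from \(x_*\) with \(\beta\equiv b_*\). Then \(b_*\cdot\dot X\ge\eta\) as long as \(|X-x_*|\le\eta\). The trajectory thus reaches distance \(\eta\) from \(x_*\) by time \(1\), and \(\vartheta(x_*,1)\ge3\varepsilon\). On input \(f_0\), the algorithm must therefore make, for each pair \((x_*,b_*)\), an evaluation that distinguishes \(f\) from \(f_0\).

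A value of the dynamics does so for at most one pair, because the functions \(\psi\) are positive on disjoint sets. The Hamiltonian of \(f\) is
\[
H(x,p)=\min_b\big(|p-(p\cdot b)b|-\psi(x,b)\,b\cdot p\big)\le0 .
\]
If it is negative, some \(b\) with \(\psi(x,b)>0\) makes an angle less than \(2\eta\) with \(p\). Then \(|x-x_*|<2\eta\) and \(\big|p/|p|-b_*\big|<4\eta\), which again holds for at most one pair. ∎
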